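# A Bracketing Proof of the Error Bounds for Risk-Aware Quantile Dynamic Treatment Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequential treatment strategy may be judged by a quantile of its outcome and required to keep side effects within set limits. Lei and Qu (2026) learn such strategies with a smoothed, quadratically penalized criterion, and their main theorem bounds the threshold, constraint and quantile errors of the fitted regime. Their proof treats smoothing bias, empirical fluctuation and sensitivity to the scores by three separate arguments. We give a shorter, self-contained proof in which one elementary inequality serves all three purposes. It places the smoothed and unsmoothed summands at all nearby parameters in a common bracket. The theorem is obtained in full under its original assumptions, with a slightly smaller error rate, and the two consistency theorems follow as corollaries.

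## 1. Introduction

### 1.1. Motivation

A dynamic treatment regime (DTR) chooses each treatment from the patient's history so far. A regime that does well on average may still fail the poorest responders or cause too many side effects. The risk-aware quantile DTR method of Lei and Qu (2026) therefore maximizes an outcome quantile subject to bounds on expected risk. For computation, it replaces indicators by softmax and logistic weights and replaces constraints by quadratic penalties.

Their main guarantee is Theorem S.4. It gives finite-sample bounds on the threshold shortfall and the constraint violations, and rates for the distance to the oracle set and for the quantile actually attained. The original proof rests on a four-step analysis of smoothing, a five-step empirical approximation lemma, a decision-boundary argument and a consistency theorem, and then takes five further steps. Much of this work expresses one fact: a choice with a clear winner is hardly affected by smoothing or by a small change in the scores. We state that fact once and derive the theorem from it.

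### 1.2. Literature Review

The only earlier proof we know of is that of Lei and Qu (2026). It passes through a smoothed population criterion and controls sampling error by Lipschitz constants that diverge as the bandwidths shrink. Aubin-Frankowski et al. (2024) use a similar separation of bias and sampling error for perturbed combinatorial policies.

Our tools are classical. Bracketing is the Blum–DeHardt method for uniform laws of large numbers (van der Vaart, 1998, Theorem 19.4). Chen, Linton and Van Keilegom (2003) build brackets for nonsmooth criteria from a cover of the parameter space. Audibert and Tsybakov (2007) use a margin condition to turn closeness of scores into closeness of decisions. Whitehouse et al. (2025, Lemma 2.1) bound softmax bias by integrating exponential weights against the law of the score gap. Growth conditions for solution sets are standard in stochastic programming (Römisch, 2003), and the identification argument goes back to Robins (1986) and Murphy, van der Laan and Robins (2001).

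From Lei and Qu we keep the comparison of the penalized criterion with an oracle, the treatment of estimated propensities and tolerances, and the observation that their residual is bounded below away from the oracle set. These short steps are reproved here. Like them, we use Hoeffding's inequality on a finite net. It is the only result we quote.

### 1.3. Contribution

The main simplification is Lemma 2, a bracket that holds for all nearby parameters and all small bandwidths, including zero. It lets us compare the smoothed sample average directly with the unsmoothed expectation. The remaining steps become deterministic inequalities on the whole parameter space, so consistency need not be proved first. Table 1 compares the proofs.

**Table 1.** Ingredients of the two proofs.

| Task | Lei and Qu (2026) | This article |
|---|---|---|
| Smoothing bias | Separate logistic and softmax truncations | Lemma 2 |
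| Variation within a net cell | Derivative bounds and an auxiliary finer scale | Lemma 2 |
| Continuity in the scores | Uniform limits, then a decision-boundary argument | Lemma 2 |
| Use of the local conditions | Consistency, then localization events | Global inequalities |
| Quantile error | Two-sided sandwich near the oracle | One evaluation at the attained quantile |

Section 2 defines the estimator, Section 3 states the results and Section 4 discusses them. Complete proofs follow in the Supplementary Material.

## 2. Methodology

The model, estimator and assumptions are those of Lei and Qu (2026). We omit the conditions that our proof does not need, such as the kernel structure of the scores.

### 2.1. Notation and Setup

At stage $t=1,2$ we observe covariates $X_t$, a treatment $A_t\in\{1,\dots,K\}$ with $K\ge2$, an efficacy outcome $Y_t$ and a risk vector $Z_t$. Put $H_1=X_1$, $H_2=(X_1,A_1,Y_1,Z_1,X_2)$ and $W=(H_2,Y_2,Z_2)$. The utility $U$ and the risk aggregates $\psi_m$, $m\in\mathcal I$, are fixed real-valued measurable functions of $W$. The set $\mathcal I$ is finite, and a maximum over an empty $\mathcal I$ is zero. Write $\pi_t(a|H_t)=\mathbb P(A_t=a\mid H_t)$ and $\Pi=\pi_1(A_1|H_1)\pi_2(A_2|H_2)$.

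A treatment path $\bar a=(a_1,a_2)$ has potential trajectory $W(\bar a)=(H_2(a_1),Y_2(\bar a),Z_2(\bar a))$. A measurable regime $d=(d_1,d_2)$ follows the unique path with $a_1=d_1(H_1)$ and $a_2=d_2(H_2(a_1))$. This defines $W(d)$, $U(d)$ and $\psi_m(d)$.

**Assumption 1 (Causal conditions).** Almost surely, $W=W(A_1,A_2)$ and $\pi_t(a|H_t)\ge\pi_{\min}>0$ for all $t,a$. For each $\bar a$, we have $A_1\perp W(\bar a)\mid H_1$ and $A_2\perp(Y_2(\bar a),Z_2(\bar a))\mid H_2$.

### 2.2. Risk-Aware Quantile DTR Framework

Treatments are coded by the unit vertices $V_1,\dots,V_K$ of a simplex in $\mathbb R^{K-1}$. Let $\mathcal F$ be a class of pairs $f=(f_1,f_2)$ of bounded measurable maps from histories to $\mathbb R^{K-1}$, with metric $\rho(f,f')=\max_t\sup_x\|f_t(x)-f'_t(x)\|$. The regime $d_f$ picks a largest coordinate of the score vector
$$z_t(f)=(\langle V_a,f_t(H_t)\rangle)_{a\le K},$$
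using a fixed measurable rule for ties. For a vector $z$, let $\operatorname{gap}(z)$ be its largest coordinate minus its second largest.

Fix $\tau\in(0,1)$ and risk tolerances $b_m$, and put $c_\tau=1-\tau$. Define
$$S(q,f)=\mathbb P\{U(d_f)>q\},\qquad \mathcal B_m(f)=\mathbb E\psi_m(d_f),\qquad Q(f)=\sup\{q:S(q,f)\ge c_\tau\},$$
and let $\mathcal F_b=\{f\in\mathcal F:\mathcal B_m(f)\le b_m\text{ for all }m\in\mathcal I\}$.

The parameter $\theta=(q,f)$ ranges over $\Theta=\mathcal Q\times\mathcal F$, where $\mathcal Q=[q_L,q_U]$, with metric $|q-q'|+\rho(f,f')$. The constraint violations, indexed by $\mathcal J=\{0\}\cup\mathcal I$, are
$$v_0(\theta)=[c_\tau-S(q,f)]_+,\qquad v_m(\theta)=[\mathcal B_m(f)-b_m]_+.$$
Call $\theta$ feasible if they all vanish. Let $q_\dagger$ be the supremum of $q$ over feasible points, and let the oracle set $\mathcal A_\dagger$ consist of the feasible points with $q=q_\dagger$. Write
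$$\operatorname{dist}(\theta)=\operatorname{dist}(\theta,\mathcal A_\dagger),\qquad G(\theta)=[q_\dagger-q]_++\max_{j\in\mathcal J}v_j(\theta).$$
The unrestricted optimum $Q^*$ is the supremum of the $\tau$th quantile of $U(d)$ over all regimes that meet the risk constraints.

**Assumption 2 (Class and boundary regularity).**

(i) The class $\mathcal F$ is compact, $\mathcal F_b$ is nonempty, and $|\psi_m|\le C_\psi$ almost surely. Also $S(q_L,f)>c_\tau>S(q_U,f)$ for all $f\in\mathcal F$.

(ii) There are positive constants $C_t,\alpha_t,C_U$ such that, for all sufficiently small $r>0$ and $t=1,2$,
$$\sup_{f\in\mathcal F}\mathbb P\{\operatorname{gap}(z_t(f))\le r\}\le C_tr^{\alpha_t},\qquad \sup_{q\in\mathcal Q}\mathbb P(|U-q|\le r)\le C_Ur.$$

We set $\alpha=\min(\alpha_1,\alpha_2)$.

### 2.3. Estimation

The softmax of a vector $z$ at bandwidth $h>0$ is the probability vector proportional to $(e^{z_a/h})_a$. Let $p_t(f,h)$ be the softmax of $z_t(f)$, and let $g_\delta(x)=(1+e^{-x/\delta})^{-1}$. At bandwidth zero, let $p_t(f,0)$ be the unit mass at the treatment chosen by $d_f$, and let $g_0(x)=I(x>0)$. Define the summands
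$$\varphi_0^{h,\delta}(\theta)=-\frac{g_\delta(U-q)}{\Pi}\prod_{t=1}^2p_{t,A_t}(f,h),\qquad \varphi_m^{h,\delta}(\theta)=\frac{\psi_m}{\Pi}\prod_{t=1}^2p_{t,A_t}(f,h),$$
and write $\varphi_j=\varphi_j^{0,0}$ for their unsmoothed versions.

Let $\mathbb E_n$ denote the sample mean, $\widetilde\Pi>0$ the fitted propensity product and $\widehat b_m$ the estimated tolerances. Both estimates may use the same sample. With $b_0=\widehat b_0=-c_\tau$, the empirical violations and criterion are
$$\widehat v_j(\theta)=\Big[\mathbb E_n\big\{(\Pi/\widetilde\Pi)\,\varphi_j^{h_n,\delta_n}(\theta)\big\}-\widehat b_j\Big]_+,\qquad \widehat{\mathcal L}_n(\theta)=q-\sum_{j\in\mathcal J}\mu_{j,n}\widehat v_j(\theta)^2-\lambda_nJ(f).$$
The regularizer satisfies $0\le J\le J_{\max}<\infty$. Let $\underline\mu_n=\min_j\mu_{j,n}$ and $\overline\mu_n=\max_j\mu_{j,n}$.

**Assumption 3 (Sampling and optimization).** The $n$ trajectories are independent and identically distributed. The values $h_n,\delta_n\in(0,e^{-1})$, $\lambda_n\ge0$ and $\mu_{j,n}\in(0,\infty)$ are deterministic. The estimator $\widehat\theta_n=(\widehat q_n,\widehat f_n)\in\Theta$ is measurable, and $\widehat{\mathcal L}_n(\widehat\theta_n)\ge\sup_\Theta\widehat{\mathcal L}_n-\varepsilon_n$ for a random $\varepsilon_n\ge0$.

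## 3. Theory

Assumptions 1–3 hold throughout. The letter $C$ denotes finite constants that do not depend on $n$, the points of $\Theta$, the tuning parameters or the confidence level.

### 3.1. Identification and Uniform Approximation

**Lemma 1 (Identification).** For $\theta=(q,f)\in\Theta$, we have $\mathbb E\varphi_0(\theta)=-S(q,f)$ and $\mathbb E\varphi_m(\theta)=\mathcal B_m(f)$. Hence $v_j(\theta)=[\mathbb E\varphi_j(\theta)-b_j]_+$ for all $j\in\mathcal J$.

**Lemma 2 (Common bracket).** Fix $\theta'=(q',f')\in\Theta$ and $h,\delta>0$. There is a measurable function $R$ of the trajectory with $0\le R\le C$ and $\mathbb ER\le C(\delta+h^\alpha)$ such that, almost surely,
$$\big|\varphi_j^{\tilde h,\tilde\delta}(\theta)-\varphi_j(\theta')\big|\le R\tag{1}$$
simultaneously for all $j\in\mathcal J$, $\tilde h\in[0,h]$, $\tilde\delta\in[0,\delta]$ and $\theta=(q,f)\in\Theta$ with $|q-q'|\le\delta$ and $\rho(f,f')\le h$.

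Taking expectations in (1) gives continuity, and applying (1) on a net gives uniform approximation. Let $\mathcal N(r)$ be the least number of $\rho$-balls of radius $r$, centered in $\mathcal F$, that cover $\mathcal F$. Define
$$\sigma_n=\delta_n+h_n^\alpha+\sqrt{\frac{\log(1/\delta_n)+\log\mathcal N(h_n)}{n}},\qquad e_n=\max_{j\in\mathcal J}\sup_\Theta|\widehat v_j-v_j|,$$
$$\Xi_n=\mathbb E_n|\widetilde\Pi^{-1}-\Pi^{-1}|,\qquad \Delta_{b,n}=\max_{m\in\mathcal I}|\widehat b_m-b_m|.$$

**Proposition 1.**

(i) **Continuity.** For all $j\in\mathcal J$ and $\theta,\theta'\in\Theta$,
$$|\mathbb E\varphi_j(\theta)-\mathbb E\varphi_j(\theta')|\le C\{|q-q'|+\rho(f,f')^\alpha\}.$$

(ii) **Oracle set.** Every $f\in\mathcal F$ has $Q(f)\in(q_L,q_U)$ and $S(Q(f),f)=c_\tau$. Moreover, $q_\dagger=\max_{\mathcal F_b}Q$, and $\mathcal A_\dagger=\{q_\dagger\}\times\operatorname{arg\,max}_{\mathcal F_b}Q$ is nonempty and compact.

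(iii) **Uniform approximation.** For every $n$ and $x>0$, with probability at least $1-e^{-x}$,
$$e_n\le C\big(\sigma_n+\sqrt{x/n}+\Xi_n\big)+\Delta_{b,n}.$$

The proofs are in Sections S.1–S.3.

### 3.2. Finite-Sample Performance Error Bounds

Let $r_{\pi,n}$, $r_{b,n}$ and $r_{\mathrm{opt},n}$ be deterministic nonnegative sequences. Let $s_n$ be any positive deterministic sequence such that
$$s_n\ge\sigma_n+r_{\pi,n}+r_{b,n}\quad\text{for all large }n,\tag{2}$$
and put
$$d_n=\overline\mu_ns_n^2+\lambda_nJ_{\max}+r_{\mathrm{opt},n},\qquad t_n=s_n+\underline\mu_n^{-1/2},\qquad \Delta_n=d_n+t_n.$$

**Assumption 4 (Rates).** We have $\Xi_n=O_p(r_{\pi,n})$, $\Delta_{b,n}=O_p(r_{b,n})$ and $\varepsilon_n=O_p(r_{\mathrm{opt},n})$. Also $d_n\to0$ and $\underline\mu_n\to\infty$.

**Assumption 5 (Local oracle regularity).**

(i) For some $c_{\mathrm{sep}},\gamma,r_{\mathrm{sep}}>0$, we have $G(\theta)\ge c_{\mathrm{sep}}\operatorname{dist}(\theta)^\gamma$ whenever $\operatorname{dist}(\theta)\le r_{\mathrm{sep}}$.

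(ii) For some $c_{\mathrm{cross}},r_0>0$ with $[q_\dagger-r_0,q_\dagger+r_0]\subset\mathcal Q$, all $(q_\dagger,f^*)\in\mathcal A_\dagger$ and $0<r\le r_0$ satisfy
$$S(q_\dagger-r,f^*)\ge c_\tau+c_{\mathrm{cross}}r,\qquad S(q_\dagger+r,f^*)\le c_\tau-c_{\mathrm{cross}}r.$$

**Theorem 1 (Lei and Qu, 2026, Theorem S.4).** Suppose Assumptions 1–4 hold.

(i) **Threshold and constraints.** Let $\widehat D_n=|\mathcal J|\overline\mu_ne_n^2+\lambda_nJ_{\max}+\varepsilon_n$. For every $n$ and $j\in\mathcal J$, almost surely,
$$[q_\dagger-\widehat q_n]_+\le\widehat D_n,\qquad v_j(\widehat\theta_n)\le e_n+\Big(\frac{q_U-q_\dagger+\widehat D_n}{\mu_{j,n}}\Big)^{1/2}.\tag{3}$$
Thus $[q_\dagger-\widehat q_n]_+=O_p(d_n)$, $\max_jv_j(\widehat\theta_n)=O_p(t_n)$ and $G(\widehat\theta_n)=O_p(\Delta_n)$.

(ii) **Distance and risk.** Under Assumption 5(i),
$$|\widehat q_n-q_\dagger|\le\operatorname{dist}(\widehat\theta_n)=O_p(\Delta_n^{1/\gamma}),\qquad \max_{m\in\mathcal I}[\mathcal B_m(\widehat f_n)-b_m]_+=O_p(\Delta_n^{\alpha/\gamma}).$$

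(iii) **Attained quantile.** Under both parts of Assumption 5,
$$|Q(\widehat f_n)-q_\dagger|=O_p(\Delta_n^{\alpha/\gamma}).$$
If some $f\in\mathcal F_b$ attains $Q^*$, then $q_\dagger=Q^*$. Whenever $Q^*$ is finite, $Q^*\ge q_\dagger$ and
$$[Q^*-Q(\widehat f_n)]_+\le(Q^*-q_\dagger)+[q_\dagger-Q(\widehat f_n)]_+.$$

The proof is in Section S.4. Lei and Qu state the theorem for the particular sequence
$$\begin{aligned}s_n={}&u_n+\sqrt{\frac{1+\log\{1/(u_n\delta_n)\}+\log\mathcal N(cu_nh_n)}{n}}+r_{\pi,n}+r_{b,n}\\&+\delta_n\log(1/\delta_n)+h_n+\sum_{t=1}^2\{h_n\log(1/h_n)\}^{\alpha_t},\end{aligned}$$
where $c>0$ is fixed and $u_n\in(0,1)$ tends to zero. Once $cu_n\le1/2$, a term-by-term comparison gives (2), even if their covering balls may be centered outside $\mathcal F$. Theorem 1 therefore contains their statement in full. Taking equality in (2) removes $u_n$ and the logarithms in the smoothing bias.

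### 3.3. Estimator and Surrogate Consistency

The same inequalities give the consistency statements of their Theorems S.3 and S.2. By the comparison just made, their hypotheses imply those below.

**Corollary 1.** Suppose $\underline\mu_n\to\infty$.

(i) **Estimator.** If $\overline\mu_n(\sigma_n^2+\Xi_n^2+\Delta_{b,n}^2)+\lambda_nJ_{\max}+\varepsilon_n=o_p(1)$, then $\operatorname{dist}(\widehat\theta_n)$, $|\widehat q_n-q_\dagger|$ and $\max_jv_j(\widehat\theta_n)$ are $o_p(1)$. If Assumption 5(ii) also holds with some $\eta(r)>0$ in place of $c_{\mathrm{cross}}r$, then $Q(\widehat f_n)\to q_\dagger$ in probability.

(ii) **Population surrogate.** The function $q-\sum_j\mu_{j,n}[\mathbb E\varphi_j^{h_n,\delta_n}(\theta)-b_j]_+^2$ attains its maximum on $\Theta$. If $\overline\mu_n(\delta_n+h_n^\alpha)^2\to0$, then $\operatorname{dist}(\theta)$, $|q-q_\dagger|$ and $\max_jv_j(\theta)$ tend to zero along every sequence of maximizers.

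The proof is in Section S.5.

## 4. Discussion

The proof never differentiates the smoothers. It uses only that they give exponentially little weight to inferior choices, as the unsmoothed rules also do. Since one bracket covers all smaller bandwidths, the rates of Theorem 1 persist for a measurable approximate maximizer computed with any bandwidths in $[0,h_n]\times[0,\delta_n]$, including data-dependent ones.

The substantive limits of the original theorem remain. The margin condition must hold over the whole score class, the utility can have no atoms in $\mathcal Q$, and the optimization must be approximately global.

## 5. Significance Statement

Treatment strategies that balance benefit against harm are often learned through smooth approximations of discrete decisions. This article shows that one elementary comparison accounts for the accuracy of such a method, which makes its guarantee easier to verify and adapt.

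## Supplementary Material

### S.1. Proof of Lemma 1

Let $\chi\ge0$ be measurable and fix a path $\bar a$. By Assumption 1,
$$\mathbb E\frac{\chi(W)\,I\{(A_1,A_2)=\bar a\}}{\Pi}=\mathbb E\frac{\chi(W(\bar a))\,I(A_1=a_1)}{\pi_1(a_1|H_1)}=\mathbb E\chi(W(\bar a)).$$
For the first equality, replace $W$ by $(H_2,Y_2(\bar a),Z_2(\bar a))$ and condition on this vector, which equals $W(\bar a)$ when $A_1=a_1$. For the second, condition on $(H_1,W(\bar a))$.

Now replace $\chi(W)$ by $\chi(W)I\{d_1(H_1)=a_1,\ d_2(H_2)=a_2\}$ and sum over $\bar a$. Since $d$ follows exactly one path,
$$\mathbb E\Big[\chi(W)\,\Pi^{-1}\prod_{t=1}^2I\{A_t=d_t(H_t)\}\Big]=\mathbb E\chi(W(d)).$$
Apply this with $d=d_f$ to $I(U>q)$ and to the positive and negative parts of $\psi_m$. ∎

### S.2. Proof of Lemma 2

*Step 1: A single choice.* Let $z,z'\in\mathbb R^k$, with $2\le k\le K$ and $\|z-z'\|_\infty\le w$ for some $w>0$. Let $a'$ maximize $z'$. Let $p$ be either the softmax of $z$ at a bandwidth in $(0,w]$ or the unit mass at a maximizer of $z$. In both cases,
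$$p_a\le\exp\{(z_a-\max z)/w\}\quad\text{for every }a.$$
For $a\ne a'$ we have $z_a-\max z\le z_a-z_{a'}\le2w-\operatorname{gap}(z')$. Therefore
$$\max_a|p_a-I(a=a')|=\sum_{a\ne a'}p_a\le Ke^2e^{-\operatorname{gap}(z')/w}.\tag{4}$$

*Step 2: The bracket.* The $V_a$ are unit vectors, so (4) applies to $z_t(f)$ and $z_t(f')$ with $w=h$ and $a'$ the treatment chosen by $d_{f'}$. It also applies to $z=(U,q)$ and $z'=(U,q')$ with $w=\delta$, ties going to the second coordinate. In that case $p_1=g_{\tilde\delta}(U-q)$, $I(a'=1)=I(U>q')$ and $\operatorname{gap}(z')=|U-q'|$.

Each summand is a product of two or three of these probabilities and a factor that does not depend on the parameter or the bandwidths. Almost surely, that factor is at most $B=\pi_{\min}^{-2}\max(1,C_\psi)$ in absolute value. Changing the probabilities one at a time gives (1) with
$$R=BKe^2\Big\{e^{-|U-q'|/\delta}+\sum_{t=1}^2e^{-\operatorname{gap}(z_t(f'))/h}\Big\}\le3BKe^2.$$

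*Step 3: Its mean width.* Since probabilities are at most one, Assumption 2(ii) gives $\mathbb P\{\operatorname{gap}(z_t(f'))\le r\}\le Cr^\alpha$ and $\mathbb P(|U-q'|\le r)\le Cr$ for all $r>0$. By Fubini's theorem,
$$\mathbb Ee^{-\operatorname{gap}(z_t(f'))/h}=\int_0^\infty e^{-y}\,\mathbb P\{\operatorname{gap}(z_t(f'))\le hy\}\,dy\le Ch^\alpha.$$
In the same way, $\mathbb Ee^{-|U-q'|/\delta}\le C\delta$. ∎

### S.3. Proof of Proposition 1

*Proof of (i).* Take expectations in (1) with $\tilde h=\tilde\delta=0$, and let $\delta\downarrow|q-q'|$ and $h\downarrow\rho(f,f')$.

*Proof of (ii).* By Lemma 1 and (i), the functions $S$, $\mathcal B_m$ and $v_j$ are continuous on $\Theta$. The feasible set is thus compact, and it contains $(q_L,f)$ for each $f\in\mathcal F_b$. Hence $\mathcal A_\dagger$ is nonempty and compact.

The nonincreasing function $S(\cdot,f)$ passes continuously from above $c_\tau$ to below it on $\mathcal Q$. So $Q(f)\in(q_L,q_U)$ and $S(Q(f),f)=c_\tau$. It follows that $(q,f)\in\Theta$ is feasible exactly when $f\in\mathcal F_b$ and $q\le Q(f)$, which gives the remaining claims.

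*Proof of (iii).* The product of a $\delta_n$-net of $\mathcal Q$ and a smallest $h_n$-net of $\mathcal F$ can be chosen with $N\le C\mathcal N(h_n)/\delta_n$ points. At each such point $\theta'$, apply Lemma 2 with $(h,\delta)=(h_n,\delta_n)$ and form the endpoints $\varphi_j(\theta')\pm R$, $j\in\mathcal J$. Let $T_n$ be the largest value of $|(\mathbb E_n-\mathbb E)\xi|$ over these $2|\mathcal J|N$ uniformly bounded functions $\xi$.

Hoeffding's (1963) inequality states that $\mathbb P\{|(\mathbb E_n-\mathbb E)\xi|>y\}\le2e^{-ny^2/(2L^2)}$ whenever $|\xi|\le L$. By a union bound, with probability at least $1-e^{-x}$,
$$T_n\le C\sqrt{\{\log(4|\mathcal J|N)+x\}/n}\le C\big(\sigma_n+\sqrt{x/n}\big).$$

For any $\theta\in\Theta$, both $\varphi_j^{h_n,\delta_n}(\theta)$ and $\varphi_j(\theta)$ lie between the same pair of endpoints. Bounding one from above and the other from below gives
$$\big|\mathbb E_n\varphi_j^{h_n,\delta_n}(\theta)-\mathbb E\varphi_j(\theta)\big|\le T_n+2\,\mathbb ER\le T_n+C\sigma_n.$$
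Replacing $\Pi$ by $\widetilde\Pi$ moves the sample mean by at most $\max(1,C_\psi)\Xi_n$. Replacing $b_j$ by $\widehat b_j$ costs at most $\Delta_{b,n}$. Since $[\cdot]_+$ is 1-Lipschitz, Lemma 1 gives the claim. The supremum in $e_n$ is measurable because $\widehat v_j-v_j$ is continuous on the compact metric space $\Theta$. ∎

### S.4. Proof of Theorem 1

*Proof of (i).* At a point of $\mathcal A_\dagger$ each $\widehat v_j$ is at most $e_n$. Comparing $\widehat\theta_n$ with that point gives $\widehat{\mathcal L}_n(\widehat\theta_n)\ge q_\dagger-\widehat D_n$, and so
$$0\le\sum_{j\in\mathcal J}\mu_{j,n}\widehat v_j(\widehat\theta_n)^2\le\widehat q_n-q_\dagger+\widehat D_n\le q_U-q_\dagger+\widehat D_n.$$
Together with $v_j\le\widehat v_j+e_n$, this proves (3) without using Assumption 4. Under that assumption, Proposition 1(iii) gives $e_n=O_p(s_n)$. Hence $\widehat D_n=O_p(d_n)=o_p(1)$, and the three rates follow from (3).

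*Proof of (ii).* The function $G$ is continuous and vanishes only on $\mathcal A_\dagger$. By compactness, for every $r>0$,
$$\kappa(r):=\inf\{G(\theta):\operatorname{dist}(\theta)\ge r\}>0,\tag{5}$$
where $\inf\varnothing=\infty$. Since $\operatorname{dist}$ is bounded, (5) with $r=r_{\mathrm{sep}}$ extends Assumption 5(i) to
$$\operatorname{dist}(\theta)^\gamma\le CG(\theta)\quad\text{for all }\theta\in\Theta.$$
Thus $\operatorname{dist}(\widehat\theta_n)=O_p(\Delta_n^{1/\gamma})$.

For any $\theta=(q,f)$, choose a nearest oracle $(q_\dagger,f^*)$, so that $|q-q_\dagger|+\rho(f,f^*)=\operatorname{dist}(\theta)$. As $f^*\in\mathcal F_b$, Proposition 1(i) gives
$$[\mathcal B_m(f)-b_m]_+\le|\mathcal B_m(f)-\mathcal B_m(f^*)|\le C\operatorname{dist}(\theta)^\alpha.$$
Taking $\theta=\widehat\theta_n$ completes (ii).

*Proof of (iii).* With $\theta$ and $f^*$ as above, apply Proposition 1(i) at the common threshold $Q(f)\in\mathcal Q$. Since $S(Q(f),f)=c_\tau$,
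$$|S(Q(f),f^*)-c_\tau|\le C\operatorname{dist}(\theta)^\alpha.\tag{6}$$
By Assumption 5(ii) and the monotonicity of $S(\cdot,f^*)$, the left side is at least
$$c_{\mathrm{cross}}\min\{|Q(f)-q_\dagger|,\,r_0\}\ge\frac{c_{\mathrm{cross}}\,r_0}{q_U-q_L}\,|Q(f)-q_\dagger|.$$
So $|Q(f)-q_\dagger|\le C\operatorname{dist}(\theta)^\alpha$ on all of $\Theta$, and the rate follows from (ii). The statements about $Q^*$ follow from $q_\dagger=\max_{\mathcal F_b}Q\le Q^*$ and the subadditivity of $[\cdot]_+$. ∎

### S.5. Proof of Corollary 1

Inequalities (3), (5) and (6) use only Assumptions 1–3.

*Proof of (i).* Proposition 1(iii) gives $\overline\mu_ne_n^2=o_p(1)$, so $e_n$ and $\widehat D_n$ are $o_p(1)$. By (3), $G(\widehat\theta_n)=o_p(1)$. By (5), for every $r>0$,
$$\mathbb P\{\operatorname{dist}(\widehat\theta_n)\ge r\}\le\mathbb P\{G(\widehat\theta_n)\ge\kappa(r)\}\to0.$$
This gives the first three limits. For the last, fix $0<r\le r_0$. If $|Q(\widehat f_n)-q_\dagger|\ge r$, then monotonicity and (6) give $\eta(r)\le C\operatorname{dist}(\widehat\theta_n)^\alpha$. The probability of that event tends to zero.

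*Proof of (ii).* The criterion is continuous by dominated convergence, so it has a maximizer. By Lemma 2 with $\theta=\theta'$, its violations differ from the $v_j$ by at most $C(\delta_n+h_n^\alpha)$. The derivation of (3) applies with this bound in place of $e_n$ and with $\lambda_n=\varepsilon_n=0$. Thus $G\to0$ along the maximizers, and (5) completes the proof. ∎
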